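# How many validation examples does data selection need? Tight dimension-free bounds for linear models with Gaussian targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Targeted data selection uses $m$ examples from a target distribution to choose $n$ training examples from a pool of $N$. Train on Validation (ToV) does this by fine-tuning on the target examples and recording which predictions on the pool move. Usually $m$ is far below the number of parameters, and it is unclear how close such a selection can come to the best one.

We answer this question for selectors that do not read the pool's labels, in a linearized model of fine-tuning where pool and target share a regression function. Let $N\ge 2n$ and $b=\log(N/n)$, and suppose that the target features are centered Gaussian with unknown covariance. A convex, self-consistent version of ToV returns selection weights whose expected excess risk is within a factor $1+O(\sqrt{b/m}+b/m)$ of the best weights, for every pool, covariance and dimension. In particular, **a single validation example gives a factor $O(\log(N/n))$**. We prove a worst-case lower bound of the same order for every $m$. For $1\ll b\ll m$ the optimal factor is $1+(2+o(1))\sqrt{b/m}$, and our method attains it. The weights can be rounded to a subset when $n$ is large compared with the effective dimension of the pool. For sub-Gaussian targets, a second algorithm achieves a factor $1+\varepsilon$ with probability $0.9$ from $O(\varepsilon^{-2}b+\log^2(N/\varepsilon))$ validation examples.

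## 1 Introduction

Fine-tuning data are often chosen from a large mixed pool with the help of a small sample from the target task. Jain, Montanari and Sasoglu (2025) proposed ToV for this purpose: train briefly on the validation sample, and favor the pool examples on which the model changes most. Their experiments include unsigned scores and mix the top-scoring examples with random ones. Their theory relates signed scores to influence functions, but does not bound the test error of the selected set.

There is an apparent obstacle to such a bound. With $m$ validation examples and $p\gg m$ parameters, most directions that matter to the target are never observed, and a selection tuned to the observed directions may neglect all the others. This paper shows, in a linear model, that the obstacle can be avoided. The number of validation examples needed is governed by $\log(N/n)$, and the dimension plays no role.

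We work with a linearized model of fine-tuning, as in the last theorem of Jain et al. Pool example $i\in[N]$ has a feature matrix $\Psi_i\in\mathbb R^{T_i\times p}$, with one row per token, and responses $y_i=\Psi_i\theta_*+\mathsf N(0,I)$. The parameter has prior $\theta_*\sim\mathsf N(\theta_0,\Lambda^{-1})$, where $\theta_0$ is the pretrained model and $\Lambda\succ0$. Fine-tuning with weights $w\in[0,1]^N$ returns the minimizer $\hat\theta_w$ of
$$
\tfrac12(\theta-\theta_0)^\top\Lambda(\theta-\theta_0)+\tfrac12\sum_{i=1}^N w_i\|y_i-\Psi_i\theta\|^2 .\tag{1}
$$
Let $z\in\mathbb R^p$ be a target feature vector, with unknown second moment $\Sigma=\mathbb E zz^\top\neq0$. Define
$$
J_i=\Psi_i^\top\Psi_i,\qquad A(w)=\Lambda+\sum_{i=1}^Nw_iJ_i,\qquad \Phi(w)=\operatorname{tr}\big(\Sigma A(w)^{-1}\big).
$$
The excess test risk $\mathbb E\langle z,\hat\theta_w-\theta_*\rangle^2$ equals $\Phi(w)$ when $w$ is the indicator of a set $S$, in which case we write $A(S)$ and $\Phi(S)$. For fractional $w$ it is at most $\Phi(w)$, because $w_i^2\le w_i$. Our benchmark is
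$$
\Phi_*=\min_{w\in\mathcal W}\Phi(w),\qquad \mathcal W=\Big\{w\in[0,1]^N:\ \sum_iw_i\le n\Big\}.
$$
This is no larger than the risk of the best $n$-subset chosen with full knowledge of $\Sigma$.

A *selector* sees $\Lambda$, the pool features, and $m$ independent copies $z_1,\dots,z_m$ of $z$. It returns $\hat w\in\mathcal W$. Throughout,
$$
B=N/n>1,\qquad b=\log B .
$$
Uniform weights have risk at most $B\Phi_*$, and this factor can be approached. We make no assumption on the pool features.

### 1.1 Self-consistent scores: motivation and algorithm

Train with pool weights $u$. Then add the loss of one validation example $(z_j,y)$ to (1), with weight $\epsilon$, and call the new minimizer $\theta'$. Subtracting the two optimality conditions gives
$$
\theta'-\hat\theta_u=\epsilon\,\big(y-\langle z_j,\theta'\rangle\big)\,A(u)^{-1}z_j .
$$
Up to an observable scalar, the predictions on example $i$ therefore move by $\Psi_iA(u)^{-1}z_j$, whatever labels are used. We score the example by its mean squared movement:
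$$
t_i(u)=\frac1m\sum_{j=1}^m\big\|\Psi_iA(u)^{-1}z_j\big\|^2 .\tag{2}
$$
As in ToV, all $N$ scores come from training on validation and running inference on the pool.

The score has two other readings. First, if $u$ is the indicator of a base set not containing $i$, the residuals of $i$ and $z_j$ have covariance $\Psi_iA(u)^{-1}z_j$. So (2) is the classical signed influence, averaged over the labels. Second, $t_i=-\partial_i\widehat\Phi$, where
$$
\widehat\Phi(u)=\frac1m\sum_{j=1}^m z_j^\top A(u)^{-1}z_j .
$$

Minimizing $\widehat\Phi$ over $\mathcal W$ gives a selection that keeps the top examples according to its own scores. This can overfit badly (Proposition 2). We instead use two weights for an example with normalized score $s$: a weight $\omega(s)$ for scoring, and a larger weight $\pi(s)$ for the final selection. We will show that the increment
$$
\pi(s)-\omega(s)=\frac{2s}{m}\,\omega'(s)\tag{3}
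$$
pays for all of the overfitting. For $\omega$ to be the optimal use of a budget on $\sum_i\pi(s_i)$, we also require $\pi'(s)=s\,\omega'(s)$.

These two equations can be solved explicitly. Put
$$
Q(s)=\exp\Big\{\frac m2(s-1-\log s)\Big\},
$$
and let $r=r(m,B)>1$ be the unique solution of
$$
\frac m2\int_1^r\frac{r-s}{s}\,Q(s)\,ds=B .\tag{4}
$$
For $s\in[1,r]$ define
$$
\omega(s)=c\,\frac m2\int_1^s\frac{Q(t)}t\,dt,\qquad \pi(s)=\omega(s)+c\,Q(s),\tag{5}
$$
where $c>0$ is fixed by $\omega(r)=1/r$. Extend both functions continuously as constants outside $[1,r]$. Finally, let $f=\pi\circ\omega^{-1}$ on $[0,1/r]$. Since $f'(\omega(s))=s$, the function $f$ is strictly convex. All of these objects depend only on $m$ and $B$.

> **Algorithm 1: Self-consistent ToV**
>
> 1. **Input:** $\Lambda$, pool features, validation features $z_1,\dots,z_m$, budget $n$.
> 2. Compute $r$ and $f$ from (4) and (5).
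> 3. Find a minimizer $\hat u$ of $\widehat\Phi$ over the convex set $\mathcal U=\{u\in[0,1/r]^N:\sum_if(u_i)\le n\}$. Each gradient evaluation is one round of the scores (2).
> 4. **Return** $\hat w_i=f(\hat u_i)$ for $i\in[N]$.

Whenever more than $n$ scores are nonzero, the output has the form $\hat w_i=\pi(t_i(\hat u)/\lambda)$ for a threshold $\lambda>0$. Every example receives a common floor $c$, plus a bonus that increases with its score. The algorithm thus combines unsigned scores with a uniform component, two choices that Jain et al. explored empirically. The same $m$ validation examples are reused in every round.

Section 2 states the guarantees and Section 3 the lower bounds. Proofs are in the appendices.

### 1.2 Related work

Pruthi et al. (2020) and Xia et al. (2024) score examples by gradient inner products. Ko et al. (2024) and Jain et al. (2025) exchange the roles of the two datasets, so that scoring needs only inference on the pool. Kolossov et al. (2024) study the asymptotic error of selection guided by a surrogate model. Selection that uses the pool's labels is a different problem from ours; see Hanneke et al. (2025) and Borodow (2026).

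Minimizing $\Phi$ for known $\Sigma$ is Bayesian V-optimal, or transductive, experimental design (Pukelsheim, 2006; Yu et al., 2006; Chaudhuri et al., 2015). Allen-Zhu et al. (2021) and Dereziński et al. (2020) give approximation algorithms. The closest method to ours is that of Lu et al. (2024), who minimize $\widehat\Phi$ using the score (2). Their guarantee concerns the $m$ observed queries. Transferring it to the population through a relative spectral approximation of $\Sigma$ requires $m\ge\operatorname{rank}\Sigma$.

Known lower bounds also point toward large validation sets. Lu et al. give a worst-case bound of order $p/m$ for selection by labeled validation loss. Inane et al. (2026) construct classification problems in which competing with the best subset requires more validation examples than pool examples. To our knowledge, no earlier work determines the multiplicative cost of an unknown target in optimal design, or gives a logarithmic bound on it from one sample.

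Several of our tools are borrowed.

- For fixed weights, scores like (2) can be estimated from logarithmically many random vectors (Spielman and Srivastava, 2011; Cohen et al., 2019). Our difficulty is that the weights depend on those same vectors.
- We handle this dependence with the identity of Stein (1981), in the spirit of degrees-of-freedom calculations for the lasso (Zou et al., 2007). Sagnol and Pauwels (2019) relate optimal design to the group lasso.
- The sub-Gaussian algorithm uses implicit online updates (Kulis and Bartlett, 2010), and a residual-correction scheme similar to that of Sherman (2017).

## 2 Data selection from few validation examples

### 2.1 Gaussian targets

**Theorem 1.** *Let $z\sim\mathsf N(0,\Sigma)$. For every $p$, $m\ge1$, $1\le n<N$, $\Lambda\succ0$, $\Sigma\succeq0$ and every pool, Algorithm 1 returns $\hat w\in\mathcal W$ with*
$$
\mathbb E\,\Phi(\hat w)\ \le\ \mathbb E\,\widehat\Phi(\hat u)\ \le\ r(m,B)\,\Phi_* .\tag{6}
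$$
*With $b'=b+\log(b+2)+2$,*
$$
r(m,B)\le1+2\sqrt{\frac{b'}m}+\frac{2b'}m .\tag{7}
$$
*More generally, let $z=\Sigma^{1/2}\xi$, where $\mathbb E\xi\xi^\top=I$ and $\xi$ has a positive $C^1$ density with Fisher information matrix at most $KI$. Then $\mathbb E\,\Phi(\hat w)\le\sqrt K\,r(m,B)\,\Phi_*$.*

The first inequality in (6) is the main point. The value that we minimized on the validation set is, in expectation, an upper bound on the true risk of the final selection. This holds even when $\Sigma$ has full rank and $m=1$.

The guarantee is multiplicative, so it remains informative however small $\Phi_*$ is. One validation example reduces the worst-case factor from $B$ to $(2+o(1))\log B$. At one of the sizes used by Jain et al., $m=1024$ and $B=4.5$, equation (4) gives $r<1.11$.

The last part of the theorem allows heavy tails. For independent coordinates, $K$ is the largest one-dimensional Fisher information, and does not grow with $p$.

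### 2.2 From weights to subsets

Let $d_{\rm eff}=p-\operatorname{tr}\big(\Lambda A([N])^{-1}\big)$ be the effective dimension of the pool. The next statement follows from known rounding methods. What matters here is that they do not use $\Sigma$.

**Proposition 1.** *Let $\varepsilon\in(0,1/2)$ and $n\ge8\varepsilon^{-2}\log(1/\varepsilon)$. Assume one of the following:*

- *every $J_i$ has rank at most one, and $n\ge2d_{\rm eff}/\varepsilon$;*
- *$n\ge4\varepsilon^{-3}d_{\rm eff}\log(4p)$.*

*From any $w\in\mathcal W$ one can sample a set $S$ with $|S|\le n$ and $\mathbb E\,A(S)^{-1}\preceq(1-\varepsilon)^{-2}A(w)^{-1}$.*

Under these conditions, and for Gaussian targets, rounding the output of Algorithm 1 gives
$$
\mathbb E\,\Phi(S)\le(1-\varepsilon)^{-2}\,r(m,B)\min_{|S'|\le n}\Phi(S').
$$
The conditions restrict the training budget, and place no requirement on $m$.

### 2.3 Sub-Gaussian targets

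A different selector handles distributions that need not be centered or have a density, at the cost of an additive term in $m$.

**Theorem 2.** *Suppose that $\mathbb E\exp\{\langle a,z\rangle^2/(K\,a^\top\Sigma a)\}\le2$ whenever $a^\top\Sigma a>0$. There is a universal constant $C$ such that, for $\varepsilon\in(0,1/2)$ and*
$$
m\ge CK^2\Big(\frac{\log(2B)}{\varepsilon^2}+\log^2\frac N\varepsilon\Big),
$$
*a selector that knows $K$ achieves $\Phi(\hat w)\le(1+\varepsilon)\Phi_*$ with probability at least $0.9$. It solves at most one convex program per validation example.*

Some assumption on the target is necessary. Take $B$ an integer, the pool $e_1,\dots,e_{Bn}$, and $\Lambda\to0$. Let $z$ be uniform on a hidden, uniformly random set of $n$ of these vectors. Then $\Phi_*\le1$. Even if $m$ members of the hidden set are revealed, convexity of $1/x$ shows that every selector has expected risk at least $(n-m)(Bn-m)/n^2$. This tends to $B$ as $n\to\infty$.

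## 3 Optimality

### 3.1 The minimax ratio

For an integer $B\ge2$, define
$$
r_*(m,B)=\sup_{p,\,n,\,\Lambda,\ \text{pools of size }Bn}\ \ \inf_{\text{selectors}}\ \ \sup_{\Sigma\ne0}\ \frac{\mathbb E\,\Phi(\hat w)}{\Phi_*},\qquad z\sim\mathsf N(0,\Sigma).
$$
Selectors may be randomized and have unlimited computation. Theorem 1 gives $r_*\le r$.

**Theorem 3.** *(a) There are universal constants $c_1,C_1>0$ such that, for all $m\ge1$ and all integers $B\ge2$,*
$$
c_1\Big(\sqrt{\frac bm}+\frac bm\Big)\ \le\ r_*(m,B)-1\ \le\ r(m,B)-1\ \le\ C_1\Big(\sqrt{\frac bm}+\frac bm\Big).
$$
*Moreover, $r_*(1,B)\ge(1+b)/2$.*

*(b) If $B\to\infty$ and $b/m\to0$, then both $r_*(m,B)$ and $r(m,B)$ equal*
$$
1+(2+o(1))\sqrt{b/m}.
$$
*The lower bounds hold already for single-token examples.*

Thus, for Gaussian targets and $\varepsilon\le1$, the worst-case number of validation examples needed for an expected ratio $1+\varepsilon$ is $\Theta(\varepsilon^{-2}\log(N/n))$. In the regime of part (b), Algorithm 1 has the optimal leading constant.

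### 3.2 Selection by top scores alone

The next result shows that plain minimization of the validation criterion does not have this guarantee.

**Proposition 2.** *For all $m,n\ge1$ and every integer $B\ge2$, there is a single-token instance with $N=Bn$ and $z\sim\mathsf N(0,I_{m+1})$ for which, almost surely, every minimizer $w$ of $\widehat\Phi$ over $\mathcal W$ satisfies*
$$
\frac{\Phi(w)}{\Phi_*}\ge\frac{B^{2/(m+1)}}{24(m+1)^2}.
$$

For fixed $m$, the plug-in rule therefore loses a power of $N/n$, where Algorithm 1 loses a logarithm.

## Appendix A. Proof of Theorem 1

We regard the optimal value of the convex program as a function of the validation data. We show that its Laplacian dominates the true risk of $\hat w$, and then integrate by parts. Ties between minimizers are broken measurably.

### A.1 The budget

We have $Q(r)-1=\frac m2\int_1^r\frac{s-1}sQ(s)\,ds$. Adding (4) and multiplying by $c$ gives
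$$
c\,(Q(r)-1+B)=(r-1)\,\omega(r)=1-\omega(r).
$$
Hence $\pi(r)+(B-1)c=1$, or equivalently
$$
n\,\pi(r)+(N-n)\,c=n.\tag{8}
$$
In particular $f\le\pi(r)\le1$, so $\hat w\in\mathcal W$. Also $Nf(0)=Nc<n$, so Slater's condition holds for the budget constraint in $\mathcal U$.

Let $w^*$ attain $\Phi_*$, and put $u^*=w^*/r$. Convexity gives $f(u_i^*)\le c+w_i^*(\pi(r)-c)$, so $u^*\in\mathcal U$ by (8). Since $A(u^*)\succeq A(w^*)/r$,
$$
\mathbb E\,\widehat\Phi(\hat u)\le\mathbb E\,\widehat\Phi(u^*)=\Phi(u^*)\le r\Phi_* .\tag{9}
$$

### A.2 Curvature of the optimal value

Write $z_j=\Sigma^{1/2}\xi_j$ and $Z=(z_1,\dots,z_m)$. Define
$$
P(Z)=\min_{u\in\mathcal U}\widehat\Phi(u),\qquad G(\xi_1,\dots,\xi_m)=P(Z).
$$
The map $(z,A)\mapsto z^\top A^{-1}z$ is jointly convex, so $P$ is convex. The function $P(Z)-\frac1m\sum_jz_j^\top\Lambda^{-1}z_j$ is a minimum of concave quadratics, so it is concave. Together these facts imply that $P$ and $G$ have Lipschitz gradients. In particular, $G$ is twice differentiable almost everywhere.

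**Lemma 1.** *For Lebesgue-almost every $(\xi_1,\dots,\xi_m)$, we have $\Delta G\ge2\Phi(\hat w)$.*

*Proof.* Fix a point where $G$ is twice differentiable. Put $v_j=A(\hat u)^{-1}z_j$ and $t_i=t_i(\hat u)=\frac1m\sum_jv_j^\top J_iv_j$. By the KKT conditions, there is $\lambda\ge0$ such that $\lambda\big(n-\sum_if(\hat u_i)\big)=0$ and each $\hat u_i$ attains the maximum defining $h(t_i)$, where
$$
h(t)=\max_{0\le u\le1/r}\{ut-\lambda f(u)\}.
$$

*Case $\lambda>0$.* Here $h'(t)=\omega(t/\lambda)$, $\hat u_i=\omega(t_i/\lambda)$ and $\hat w_i=\pi(t_i/\lambda)$. Set $\kappa_i=\omega'(t_i/\lambda)/\lambda$ if $t_i/\lambda\in[1,r]$, using the derivative from inside the interval at its endpoints. Set $\kappa_i=0$ otherwise. As $t\to t_i$,
$$
h(t)\le h(t_i)+\hat u_i(t-t_i)+\Big(\frac{\kappa_i}2+o(1)\Big)(t-t_i)^2 .\tag{10}
$$
The functions (5) satisfy (3) on $[1,r]$, and $\pi\ge\omega$ everywhere. Therefore
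$$
\hat u_i+\frac{2\kappa_it_i}m\le\hat w_i .\tag{11}
$$

For $u\in\mathcal U$ and any numbers $t_i'$, we have $\sum_iu_it_i'\le\lambda n+\sum_ih(t_i')$. Combine this with $z^\top A^{-1}z\ge2\langle z,v\rangle-v^\top Av$. For all $Z'$ and $v_1',\dots,v_m'$ we obtain
$$
P(Z')\ge\frac1m\sum_j\big(2\langle z_j',v_j'\rangle-v_j'^\top\Lambda v_j'\big)-\lambda n-\sum_ih\Big(\frac1m\sum_jv_j'^\top J_iv_j'\Big).\tag{12}
$$
Equality holds at $Z'=Z$, $v_j'=v_j$.

Fix $a\in\mathbb R^p$ and let $g=A(\hat w)^{-1}a$. Let $Z_j^{\pm}$ be $Z$ with $z_j$ replaced by $z_j\pm\tau a$. Apply (12) to $Z_j^\pm$, with $v_j$ replaced by $v_j\pm\tau g$. The argument of the $i$-th copy of $h$ changes by $(\pm2\tau g^\top J_iv_j+\tau^2g^\top J_ig)/m$. On adding the two inequalities, the terms linear in $\tau$ cancel, and (10) gives
$$
\liminf_{\tau\to0}\frac{P(Z_j^+)+P(Z_j^-)-2P(Z)}{2\tau^2}\ge\frac{2\langle a,g\rangle-g^\top A(\hat u)g}m-\sum_i\frac{2\kappa_i}{m^2}(g^\top J_iv_j)^2 .
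$$
By Cauchy–Schwarz, $\sum_j(g^\top J_iv_j)^2\le m\,t_i\,g^\top J_ig$. Using (11), the sum over $j$ of the right-hand sides is thus at least
$$
2\langle a,g\rangle-g^\top A(\hat w)g=a^\top A(\hat w)^{-1}a .
$$
Now sum over the $p$ columns $a$ of $\Sigma^{1/2}$. The left-hand sides add up to $\frac12\Delta G$, and the lower bounds add up to $\Phi(\hat w)$.

*Case $\lambda=0$.* Let $A_0=\Lambda+r^{-1}\sum_iJ_i$. For each $i$, either $\hat u_i=1/r$ or $J_iv_j=0$ for all $j$. Hence $v_j=A_0^{-1}z_j$. The function $P$ dominates the quadratic $\frac1m\sum_jz_j^\top A_0^{-1}z_j$ and touches it at $Z$, so $\Delta G\ge2\operatorname{tr}(\Sigma A_0^{-1})$.

Outside a null set of $\xi_1$, the equality $J_iA_0^{-1}z_1=0$ forces $J_iA_0^{-1}\Sigma^{1/2}=0$. Then $(A_0-A(\hat u))A_0^{-1}\Sigma^{1/2}=0$, and so $\operatorname{tr}(\Sigma A_0^{-1})=\Phi(\hat u)\ge\Phi(\hat w)$. ∎

### A.3 Integration by parts

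Suppose that the $\xi_j$ are standard Gaussian. Stein's identity applies to the Lipschitz field $\nabla G$, and $G$ is homogeneous of degree two. Hence
$$
2\,\mathbb E\Phi(\hat w)\le\mathbb E\Delta G=\mathbb E\sum_j\langle\xi_j,\nabla_{\xi_j}G\rangle=2\,\mathbb EG=2\,\mathbb E\widehat\Phi(\hat u).
$$
Together with (9), this proves (6).

For a general density $\varrho$, put $z_j'=-\Sigma^{1/2}\nabla\log\varrho(\xi_j)$. By assumption, $\mathbb Ez_j'z_j'^\top\preceq K\Sigma$. Integration by parts remains valid, because $\nabla G$ is Lipschitz and both $\xi$ and $\nabla\log\varrho(\xi)$ are square integrable. Since $\nabla_{z_j}P=2v_j/m$, Cauchy–Schwarz gives
$$
\mathbb E\Phi(\hat w)\le\mathbb E\frac1m\sum_j\langle z_j',v_j\rangle\le\big(K\Phi(u^*)\big)^{1/2}\Big(\mathbb E\frac1m\sum_jv_j^\top A(u^*)v_j\Big)^{1/2}.
$$
Optimality of $\hat u$ implies $\sum_i(u_i^*-\hat u_i)t_i\le0$, so $\frac1m\sum_jv_j^\top A(u^*)v_j\le\widehat\Phi(\hat u)$. By (9), $\mathbb E\Phi(\hat w)\le\sqrt K\,r\Phi_*$.

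### A.4 Bound on $r$

Let $\varphi=\log Q$, $x=\varphi(r)$ and $y=(r-1)\varphi'(r)=m(r-1)^2/(2r)$. The function $\varphi'$ is increasing and concave, with $\varphi'(1)=0$. Hence $x\le y\le2x$.

In (4), use $1/s\ge1/r$ and $\varphi(s)\ge x-\varphi'(r)(r-s)$. This gives
$$
B\ge e^x\,\frac{1-(1+y)e^{-y}}y .
$$
If $x\ge2$, it follows that $B\ge e^x/(4x)$, that is, $x-\log x\le b+\log4$. On the other hand,
$$
b'-\log b'\ge b+2-\log(1+1/e)>b+\log4 .
$$
So $x\le b'$, which also holds trivially when $x<2$.

Finally, let $\nu=b'/m$. The inequality $1+2\sqrt\nu+2\nu\le e^{2\sqrt\nu}$ gives $\varphi(1+2\sqrt\nu+2\nu)\ge b'\ge\varphi(r)$. This proves (7). ∎

## Appendix B. Proof of Proposition 1

Put $\tilde w=(1-\varepsilon)w$, so that $A(\tilde w)\succeq(1-\varepsilon)A(w)$. In both constructions below, $|S|$ is distributed as a sum of independent Bernoulli variables with mean at most $(1-\varepsilon/2)n$. Chernoff's bound then gives $\mathbb P(|S|>n)\le e^{-\varepsilon^2n/8}\le\varepsilon$.

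*Rank one.* Dereziński et al. (2020) study the law
$$
\mathbb P(S)\propto\det A(S)\prod_{i\in S}\tilde w_i\prod_{i\notin S}(1-\tilde w_i).
$$
They show that it is a determinantal point process with $\mathbb E|S|\le\sum_i\tilde w_i+d_{\rm eff}$ and $\mathbb EA(S)^{-1}\preceq A(\tilde w)^{-1}$. Conditioning on $|S|\le n$ costs a factor of at most $(1-\varepsilon)^{-1}$.

*General rank.* Let $\ell_i=\operatorname{tr}(J_iA(\tilde w)^{-1})$ and $L=2\varepsilon^{-2}\log(4p)$. Include each $i$ independently with probability $q_i=\min\{1,\tilde w_i(1+L\ell_i)\}$. The bound on the mean size follows from $\sum_i\tilde w_i\ell_i\le d_{\rm eff}$.

We have $A(S)\succeq\Lambda+\sum_{i\in S}(\tilde w_i/q_i)J_i$. After conjugation by $A(\tilde w)^{-1/2}$, the right-hand side has mean $I$, and each random summand has norm at most $1/L$. The deterministic summands can be split into pieces of that size. By the matrix Chernoff inequality (Tropp, 2012), the smallest eigenvalue is below $1-\varepsilon$ with probability at most $pe^{-\varepsilon^2L/2}=1/4$.

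Resample until $|S|\le n$ and $A(S)\succeq(1-\varepsilon)A(\tilde w)$. Each trial succeeds with probability at least $1/4$. ∎

## Appendix C. Proof of Theorem 2

We assume $\varepsilon\le1/100$ and prove the ratio $(1+51\varepsilon)^2$. Rescaling $\varepsilon$ then gives the theorem. Note that $K\ge1$.

Let $X=z^\top Mz$ with $M\succeq0$, and suppose that $s=\mathbb EX>0$. Then $X/s$ is a convex combination of normalized squares, so Jensen's inequality gives $\mathbb Ee^{X/(Ks)}\le2$. Expanding the exponential,
$$
\mathbb EX^2\le2K^2s^2,\qquad \rho\,\big(\mathbb Ee^{X/\rho}-1\big)\le s+K^2s^2/\rho\quad\text{for }\rho\ge Ks .\tag{13}
$$
Both bounds are trivial when $s=0$.

### C.1 Removing the budget constraint

For nonzero $q\in\mathbb R_+^N$, let $|q|=\sum_iq_i$ and $w(q)_i=\min\{nq_i/|q|,1\}$. Then $w(q)\in\mathcal W$. Define
$$
\tilde A(q)=|q|\Lambda+\sum_i\min\{nq_i,|q|\}J_i,\qquad F(q)=\operatorname{tr}\big(\Sigma\tilde A(q)^{-1}\big)=\frac{\Phi(w(q))}{|q|},
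$$
and $F(0)=\infty$. The function $F$ is convex and nonincreasing in each coordinate. With $\sigma=\sqrt{\Phi_*}$,
$$
2\sigma\le2\sqrt{\Phi(w(q))}\le F(q)+|q| .\tag{14}
$$
Take an optimal $w^*$ with $\sum_iw_i^*=n$. Then $q^*=\sigma w^*/n$ satisfies $F(q^*)=|q^*|=\sigma$.

We will control the convex functions
$$
F_L(u)=\min_{v\ge0}\{F(u+v)+L|v|\},
$$
in which missing weight can be bought at price $L$. For $L\ge1$, (14) gives $F_L(u)+|u|\ge2\sigma$. The algorithm raises $L$ until almost no weight is missing.

### C.2 One phase

Let $\mathrm{KL}(q\|q')=\sum_i\big(q_i\log(q_i/q_i')-q_i+q_i'\big)$. A phase has input $u\ge0$ and parameters $L,a,\mu>0$, $\eta\in(0,1]$ and $T$. Set $\rho=K^2L/\eta$ and $q_1=(\mu/N)\mathbf 1$. For $t=1,\dots,T$, take a fresh validation example $z_t$ and compute
$$
q_{t+1}=\arg\min_{q>0}\big\{z_t^\top\tilde A(u+q)^{-1}z_t+a|q|+\rho\,\mathrm{KL}(q\|q_t)\big\}.\tag{15}
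$$
The minimum is attained at a positive vector, because the entropy is coercive and has slope $-\infty$ at zero. The phase returns $u^+=u+(1+\eta)\bar q$, where $\bar q=T^{-1}\sum_{t=1}^Tq_t$.

**Lemma 2.** *Let $a'=\rho(1-e^{-a/\rho})\ge a\,(1-a/(2\rho))$. For every fixed $v\ge0$,*
$$
\mathbb E\big[F_L(u^+)+a'|\bar q|\big]\le F(u+v)+a|v|+\frac\rho T\,\mathrm{KL}(v\|q_1).
$$

*Proof.* Let $V_t$ be the optimal value in (15). The three-point inequality for Bregman proximal steps gives
$$
V_t\le z_t^\top\tilde A(u+v)^{-1}z_t+a|v|+\rho\,\mathrm{KL}(v\|q_t)-\rho\,\mathrm{KL}(v\|q_{t+1}).
$$
The last two terms telescope. Since $F_L$ is convex, it remains to show that, conditionally on the past,
$$
\mathbb EV_t\ge F_L(u')+a'|q_t|,\qquad u'=u+(1+\eta)q_t .
$$

Let $v'$ attain $F_L(u')$. Put $q^\circ=u'+v'>0$ and $H=\tilde A(q^\circ)$. By optimality, $F$ has a subgradient $-s$ at $q^\circ$ with $s_i\le L$ for all $i$, and $s_i=L$ whenever $v_i'>0$.

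We describe $s$ using the chain rule for subdifferentials. There are $\lambda_j\in[0,1]$ with $\lambda_jnq_j^\circ+(1-\lambda_j)|q^\circ|=\min\{nq_j^\circ,|q^\circ|\}$ such that
$$
s_i=\mathbb EX_i,\qquad X_i=z_t^\top H^{-1}M_iH^{-1}z_t,\qquad M_i=\Lambda+n\lambda_iJ_i+\sum_j(1-\lambda_j)J_j .
$$
Moreover $\tilde A(q)\preceq\sum_iq_iM_i$ for all $q$, with equality at $q^\circ$. It follows that $\sum_iq_i^\circ s_i=F(q^\circ)$ and
$$
z_t^\top\tilde A(u+q)^{-1}z_t\ge2z_t^\top H^{-1}z_t-\sum_i(u_i+q_i)X_i .
$$
Substitute this in (15) and minimize over each $q_i$:
$$
V_t\ge2z_t^\top H^{-1}z_t-\sum_iu_iX_i-\sum_iq_{t,i}\,\rho\big(e^{(X_i-a)/\rho}-1\big).
$$
By (13) and $s_i\le L$, we have $\rho\big(\mathbb Ee^{(X_i-a)/\rho}-1\big)\le(1+\eta)s_i-a'$. Therefore
$$
\mathbb EV_t\ge2F(q^\circ)-\sum_iu_i's_i+a'|q_t|=F(q^\circ)+L|v'|+a'|q_t|,
$$
which is the required bound. ∎

### C.3 Combining the phases

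*Estimating the scale.* Let $Y$ be the average of $z^\top A(\mathbf 1/B)^{-1}z$ over $\lceil800K^2\rceil$ examples. Its mean lies in $[\Phi_*,B\Phi_*]$. By (13) and Chebyshev's inequality, with probability at least $0.99$,
$$
\hat\sigma:=\sqrt{Y/(2B)}\in\big[\sigma/(2\sqrt B),\,\sigma\big].
$$
Condition on such a value of $\hat\sigma$. We run phases $k=0,\dots,R$, where $R=\lceil\log_2(N\sqrt B/\varepsilon)\rceil$. Phase $k$ uses $L_k=8\cdot2^k$ and returns $u_k$. Put $G_k=F_{L_k}(u_k)+|u_k|\ge2\sigma$.

*Phase $0$.* Use $u=0$, $a=1$, $\eta=\varepsilon$, $\mu=\hat\sigma$ and $T=\lceil8K^2\varepsilon^{-2}\log(2B^{3/2})\rceil$. We have $\mathrm{KL}(q^*\|q_1)\le\sigma\log(2B^{3/2})$ and $a'\ge1-\varepsilon/16$. Lemma 2 with $v=q^*$ gives
$$
\mathbb EG_0\le\frac{(1+\varepsilon)(2+\varepsilon)}{1-\varepsilon/16}\,\sigma\le(2+4\varepsilon)\sigma .
$$

*Phase $k\ge1$.* Let $\ell=\log(12NR\sqrt B/\varepsilon)$. Use $u=u_{k-1}$, $a=L_k/4$, $\eta=1$, $\mu=\varepsilon\hat\sigma/(RL_k)$ and $T=\lceil4K^2\ell\rceil$. Then $a'\ge2$, so $a'|\bar q|\ge|u_k|-|u_{k-1}|$.

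Suppose that $G_{k-1}\le3\sigma$, and let $v$ attain $F_{L_{k-1}}(u_{k-1})$. Then $|v|\le6\sigma/L_k$, so $\mathrm{KL}(v\|q_1)\le\ell|v|+\mu$. The right-hand side of Lemma 2 is therefore at most $F(u_{k-1}+v)+L_{k-1}|v|+\varepsilon\sigma/R$. Hence
$$
\mathbb E[G_k\mid\text{past}]\le G_{k-1}+\varepsilon\sigma/R .
$$

*Conclusion.* Consider the process $G_k-2\sigma+(R-k)\varepsilon\sigma/R$, stopped when $G_k$ first exceeds $3\sigma$. It is a nonnegative supermartingale with initial mean at most $5\varepsilon\sigma$. By the maximal inequality, it stays below $100\varepsilon\sigma$ with probability at least $0.95$. On this event it is never stopped, and $G_R\le(2+100\varepsilon)\sigma$.

The vector $v$ attaining $F_{L_R}(u_R)$ then has $|v|\le3\sigma/L_R\le\varepsilon\hat\sigma/N$. So $\hat q=u_R+(\varepsilon\hat\sigma/N)\mathbf 1$ dominates $u_R+v$, and
$$
F(\hat q)+|\hat q|\le(2+101\varepsilon)\sigma .
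$$
Return $\hat w=w(\hat q)$. By (14), $\Phi(\hat w)\le(1+51\varepsilon)^2\Phi_*$. Adding the lengths of the phases gives the stated bound on $m$. ∎

## Appendix D. Proof of Theorem 3

The upper bounds follow from (7), because $b'=O(b)$ for $B\ge2$, and $b'/b\to1$ as $B\to\infty$.

### D.1 Lower bound in part (a)

Let $\tau_k$ be the mean of $\chi_k^2/k$ conditional on its upper tail of probability $1/B$.

*The pool.* Let $x\sim\mathsf N(0,I_p)$ and $\eta>0$. Partition $\mathbb R^p$ into $N$ cells of equal Gaussian measure, with $N$ a multiple of $B$. Let $x_i$ be the mean of cell $i$, and $i(x)$ the cell containing $x$. By taking products of fine quantile intervals, we can ensure that
$$
\mathbb E\big\|xx^\top-x_{i(x)}x_{i(x)}^\top\big\|_{\rm op}\le\eta/B .
$$
Set $J_i=x_ix_i^\top/n$ and $\Lambda=\eta I$.

A function $w:\mathbb R^p\to[0,1]$ with $\mathbb Ew(x)\le1/B$ gives a point of $\mathcal W$ by averaging over cells. Every point of $\mathcal W$ arises in this way. With $M(w)=B\,\mathbb E[w(x)xx^\top]$,
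$$
M(w)\preceq A(w)\preceq M(w)+2\eta I .
$$
For a projector $\Pi$ of rank $k$ we have $\operatorname{tr}(\Pi M(w))\le k\tau_k$. By Cauchy–Schwarz,
$$
\operatorname{tr}\big(\Pi A(w)^{-1}\big)\ge\frac{k^2}{\operatorname{tr}(\Pi A(w))}\ge\frac k{\tau_k+2\eta}.\tag{16}
$$

*The prior.* Let $m<k<p$, and let $\Sigma$ be the projector onto a uniformly random $k$-dimensional subspace. Selecting the upper $1/B$ tail of $\|\Sigma x\|^2$ gives $M(w)=\tau_k\Sigma+(I-\Sigma)$. Thus $\Phi_*\le k/\tau_k$ for every such $\Sigma$.

Let $\Pi$ project onto the span of $z_1,\dots,z_m$. The posterior is supported on subspaces containing this span, and is invariant under the rotations that fix the span pointwise. Hence
$$
\mathbb E[\Sigma\mid Z]=\Pi+\frac{k-m}{p-m}(I-\Pi).
$$
By (16), every selector has Bayes risk at least $m/(\tau_m+2\eta)+(k-m)/(\tau_{p-m}+2\eta)$. Let $\eta\to0$ and then $p\to\infty$, so that $\tau_{p-m}\to1$. We obtain
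$$
r_*(m,B)\ge\tau_k\Big[1-\frac mk\Big(1-\frac1{\tau_m}\Big)\Big].\tag{17}
$$
Since $\tau_2=1+b$, the choice $m=1$, $k=2$ gives $r_*(1,B)\ge(1+b)/2$.

*Tail means.* Laurent and Massart (2000) show that $\mathbb P\big(\chi_k^2/k\ge1+2\sqrt{t/k}+2t/k\big)\le e^{-t}$. Integrating the quantiles gives $\tau_m-1\le2\sqrt{(b+1)/m}+2(b+1)/m$. Consequently
$$
1-1/\tau_m\le\min\{1,\tau_m-1\}\le7\sqrt{b/m}.
$$

In the other direction, $\tau_k$ is at least the mean of $\chi_k^2/k$ conditional on any event of probability at least $1/B$. We use two events.

- Require only the first squared coordinate to lie in its upper $1/B$ tail. This gives $\tau_k-1\ge(\tau_1-1)/k$. The right-hand side is at least a universal constant times $b/k$, because $\tau_1>1$ for each $B\ge2$ and $\tau_1\sim2b$ as $B\to\infty$.
- If $j=\lfloor\log_2B\rfloor\le k$, take $j$ disjoint blocks of $l=\lfloor k/j\rfloor$ coordinates. Require the sum of squares in each block to exceed its median. Each block's mean rises by $\mathbb E|\chi_l^2-\operatorname{med}\chi_l^2|$, which is at least a universal constant times $\sqrt l$ by the central limit theorem. So $\tau_k-1$ is at least a universal constant times $\sqrt{b/k}$.

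When $j>k$, the first bound already dominates $\sqrt{b/k}$ up to a constant. In all cases, then, $\tau_k-1\ge c_0(\sqrt{b/k}+b/k)$ for a universal $c_0>0$.

Take $k=Lm$ in (17), with an integer $L\ge2$. Then
$$
r_*-1\ge\frac{\tau_k-1}2-\frac{1-1/\tau_m}L\ge\frac{c_0}2\Big(\sqrt{\frac b{Lm}}+\frac b{Lm}\Big)-\frac7L\sqrt{\frac bm}.
$$
A sufficiently large universal $L$ proves (a).

### D.2 Lower bound in part (b)

Fix $\beta\in(0,1/3)$. Put $\delta=2\sqrt{(1-3\beta)b/m}$, choose a rational $\gamma\in[\delta^{3/2},2\delta^{3/2}]$, and let $\zeta=3\delta/\sqrt\gamma+\delta$. In the regime considered, $\delta$, $\gamma/\delta$ and $\zeta$ tend to zero. We may therefore assume that
$$
\gamma<\delta,\qquad \zeta<1,\qquad \frac{m\delta^2}{4(1-\zeta)^2}\le(1-2\beta)b .
$$
We first hold $m$ and $B$ fixed and let $p\to\infty$, with $n=p/\gamma$. Terms that vanish in this limit are written $o_p(1)$.

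*The instance.* The pool consists of $n$ groups of $B$ independent vectors $x_{lj}$, uniform on $\{\pm1\}^p$. Set $J_{lj}=x_{lj}x_{lj}^\top/n$ and $\Lambda=I/p$. In each group $l$, plant an independent uniform index $s_l\in[B]$. Let
$$
D=\frac1n\sum_lx_{ls_l}x_{ls_l}^\top-I,\qquad\Sigma=I+\frac\delta\gamma D .
$$
Note that $\operatorname{tr}D=0$. By Bai and Yin (1993), the extreme eigenvalues of $I+D$ converge to $(1\pm\sqrt\gamma)^2$. So the event $\mathcal G=\{\|D\|_{\rm op}\le3\sqrt\gamma\}$ has probability $1-o_p(1)$, and $\Sigma\succ0$ on $\mathcal G$. Off $\mathcal G$, draw the validation data from $\mathsf N(0,I)$.

For each pool vector $x_i$,
$$
x_i^\top Dx_i=\frac1n\sum_l\big(\langle x_i,x_{ls_l}\rangle^2-p\big)=\gamma(p-1)\,\mathbf 1\{i\text{ planted}\}+e_i,\qquad\mathbb Ee_i^2\le\frac{2p^2}n .\tag{18}
$$
Indeed, given $x_i$, the summands other than its own are independent and centered, with variance at most $2p^2$.

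*Risk of the planted set.* On $\mathcal G$, selecting the planted examples gives
$$
\Phi_*\le\operatorname{tr}\big(\Sigma(I+D)^{-1}\big)=p-\Big(\frac\delta\gamma-1\Big)\operatorname{tr}\big(D^2(I+D)^{-1}\big).
$$
Averaging (18) over the planted vectors shows that $\operatorname{tr}(D^2)/p\to\gamma$ in $L^1$. Therefore
$$
\frac1p\,\mathbb E[\mathbf 1_{\mathcal G}\Phi_*]\le1-\frac{\delta-\gamma}{1+3\sqrt\gamma}+o_p(1).\tag{19}
$$

*Risk of a selector.* Let $\chi=n^{-1}\sum_l\hat w_{ls_l}$ be the overlap with the planted set. The inequality $A^{-1}\succeq2I-A$ gives, on $\mathcal G$,
$$
\Phi(\hat w)\ge p-1-\frac\delta{\gamma n}\sum_i\hat w_i\,x_i^\top Dx_i .
$$
By (18), $\mathbb E\sum_i|e_i|/(np)\le B\sqrt{2/n}=o_p(1)$. Hence
$$
\frac1p\,\mathbb E[\mathbf 1_{\mathcal G}\Phi(\hat w)]\ge1-\delta\,\mathbb E\chi-o_p(1).\tag{20}
$$

*The overlap is small.* Let $\mathcal L_l$ be the list of indices $j$ whose posterior probability of being $s_l$, given the pool and $Z$, exceeds $B^{-\beta/2}$. Then $|\mathcal L_l|\le B^{\beta/2}$. Since $\hat w\in\mathcal W$,
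$$
\mathbb E\chi\le B^{-\beta/2}+\frac1n\sum_l\mathbb P(s_l\in\mathcal L_l).
$$

Fix $l$, and condition on the pool and on all planted indices other than $s_l$. The matrix $\Sigma_{-l}=\Sigma-(\delta/p)x_{ls_l}x_{ls_l}^\top$ is then fixed. Consider any $j$ such that $\mathcal G$ holds when $s_l=j$. For such $j$,
$$
\Sigma_{-l}\succeq(1-\zeta)I,\qquad\delta_j:=\frac\delta p\,x_{lj}^\top\Sigma_{-l}^{-1}x_{lj}\le\frac\delta{1-\zeta}.
$$
Let $\mathbb P_j$ be the law of $Z$ when $s_l=j$, and let $\mathbb Q=\mathsf N(0,\Sigma_{-l})^{\otimes m}$. Under $\mathbb P_j$,
$$
\log\frac{d\mathbb P_j}{d\mathbb Q}\ \overset{d}=\ \frac12\big(\delta_j\chi_m^2-m\log(1+\delta_j)\big).
$$
This has mean at most $m\delta_j^2/4\le(1-2\beta)b$, and variance $m\delta_j^2/2\le2b$. By Chebyshev's inequality, it exceeds $(1-\beta)b$ with probability at most $2/(\beta^2b)$. Thus
$$
\mathbb P_j(j\in\mathcal L_l)\le\frac2{\beta^2b}+B^{1-\beta}\,\mathbb Q(j\in\mathcal L_l).
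$$
Sum over these $j$, divide by $B$, and use $|\mathcal L_l|\le B^{\beta/2}$. The remaining indices contribute at most $\mathbb P(\mathcal G^c)$ in expectation. We conclude that
$$
\mathbb E\chi\le\chi_0+o_p(1),\qquad\chi_0:=2B^{-\beta/2}+\frac2{\beta^2b}.
$$

*Conclusion.* These bounds allow the selector to depend arbitrarily on the pool. Comparing (19) with (20) and letting $p\to\infty$,
$$
r_*(m,B)\ge\frac{1-\delta\chi_0}{1-(\delta-\gamma)/(1+3\sqrt\gamma)} .
$$
As $B\to\infty$ and $b/m\to0$, the right-hand side is $1+(1-o(1))\delta$. Letting $\beta\downarrow0$ proves (b). ∎

## Appendix E. Proof of Proposition 2

Let $p=m+1$ and $\eta=3B^{-1/p}$. If $\eta>1/2$, the claimed bound is below one and there is nothing to prove. Otherwise the unit sphere has an $\eta$-net of $(3/\eta)^p=B$ points, allowing repeats. The pool contains $n$ copies of each net point $x$, with $J=xx^\top/n$. Take $\Lambda=(\eta^2/p)I$. Then $\operatorname{tr}A(w)\le1+\eta^2$ on $\mathcal W$.

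The convex hull of the net contains the ball of radius $1-\eta^2/2$. For each unit vector $e$, some distribution on the net therefore has mean $(1-\eta^2/2)e$, and hence second moment at least $(1-\eta^2)ee^\top$. Mixing such distributions, for every $M\succeq0$ with trace one there is $w\in\mathcal W$ with $A(w)\succeq(1-\eta^2)M$.

Let $\widehat\Sigma=\frac1m\sum_jz_jz_j^\top$ and $T=\operatorname{tr}\widehat\Sigma^{1/2}$. The choices $M=I/p$ and $M=\widehat\Sigma^{1/2}/T$ give
$$
\Phi_*\le\frac{p^2}{1-\eta^2},\qquad\min_{\mathcal W}\widehat\Phi\le\frac{T^2}{1-\eta^2}.
$$

Let $\nu$ be a unit vector orthogonal to all the $z_j$. By Cauchy–Schwarz,
$$
\widehat\Phi(w)\ge\frac{T^2}{\operatorname{tr}A(w)-\nu^\top A(w)\nu}.
$$
Every minimizer of $\widehat\Phi$ thus has $\nu^\top A(w)\nu\le2\eta^2$. It follows that $\Phi(w)\ge\nu^\top A(w)^{-1}\nu\ge1/(2\eta^2)$. The ratio is at least $(1-\eta^2)/(2\eta^2p^2)\ge B^{2/p}/(24p^2)$. ∎

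## Appendix F. Limitations

The results concern a linear model in which pool and target share one regression function. They cover arbitrary pool features, but not mislabeled sources, and the benchmark is the best selection made without the pool's labels. The proofs use only that the $J_i$ are positive semidefinite, so they also apply to the Fisher-information criterion of a smooth parametric model. We prove nothing about the finite-sample risk of a nonlinear network.

Algorithm 1 differs from Methods A and B of Jain et al. It probes each validation example separately and solves a convex program to optimality. We do not bound the number of scoring rounds this takes, and we report no experiments. When $n$ is below the thresholds of Proposition 1, our guarantees apply to fractional weights only.

Finally, the leading constant of $r_*-1$ is determined only for $1\ll b\ll m$. For a single validation example, we leave a gap between $\frac12\log B$ and $(2+o(1))\log B$.
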